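\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\D}{\mathcal{D}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Out}{\mathcal{O}}
\newcommand{\Un}{\mathcal{U}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ate}{\bar{\tau}}

\title{The Mode of Individual Treatment Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The mode treatment effect of Chang (2020) is the difference between the modes of two potential outcomes. It need not be the most likely effect on an individual. Sharp bounds on the latter require knowing exactly which distributions of individual effects fit the data. I answer this question for distributions that are concentrated on an interval and have density at least $\kappa$ on it, where $\kappa$ is one eighth of the expected sum of the total variations of the two conditional outcome densities. Under strong ignorability and finite means, such a distribution fits the data if and only if it is a mean-preserving spread of the distribution of conditional quantile treatment effects. The factor one eighth is the best possible. For unimodal effects in a known range of length at most $1/\kappa$, the theorem gives an explicit interval for the mode, which is sharp except possibly on an explicit segment. I also treat nonnegative and unrestricted effects, and give conditions under which the interval can be estimated at the rate $\sqrt{N}$ without a bandwidth.
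\end{abstract}

\section{Introduction}

A person who considers joining a program may ask what it is most likely to do for her. Chang (2020) brought the mode into program evaluation by studying the difference between the modes of the treated outcome $Y_1$ and the untreated outcome $Y_0$. That difference is identified under strong ignorability, and Chang proposed estimators with the rate $\sqrt{Nh^3}$, where $N$ is the sample size and $h$ a bandwidth. The person's question, however, concerns the mode of $Y_1-Y_0$. For the mean there is no such distinction. For the median, the bounds of Makarov (1981) say exactly what the data reveal about individual effects (Fan and Park, 2010). This paper studies the corresponding problem for the mode.

The mode needs different tools. A narrow spike of arbitrarily small mass relocates the maximum of a density, so some shape restriction is necessary, and the natural one is unimodality. But unimodality restricts the whole distribution, and arbitrarily small perturbations destroy it. To show that a value is a possible mode, one must produce an entire distribution of $Y_1-Y_0$ exactly, with the distributions of $Y_0$ and $Y_1$ held fixed. Describing explicitly the distributions that can be produced in this way is an old problem. Even for two uniform marginals, the known answers are partial (Mao, Wang, and Wang, 2019).

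One necessary condition is classical. Individual effects are least dispersed when the treatment preserves ranks, so their distribution is a mean-preserving spread of the distribution of quantile treatment effects. My main result is a converse. Suppose that the outcomes have finite means, and let $\kappa$ be one eighth of the expected sum of the total variations of their two conditional densities. Consider any distribution that is concentrated on an interval and has density at least $\kappa$ there. I show that it fits the data if and only if it satisfies the classical condition. The outcome distributions may be skewed, heavy-tailed, or multimodal, and the number of covariates is arbitrary. With normal errors of standard deviation $\sigma$, the threshold $\kappa$ is about $0.2/\sigma$. The factor one eighth cannot be lowered, even on arbitrarily short intervals.

The proof rests on an estimate in optimal transport. If a coupling maximizes $E[c(Y_1-Y_0)]$, then $Y_1-Y_0$ has density at most $\kappa$ on every interval where $c$ has a continuous positive second derivative. I apply this estimate to a perturbation of the concave envelope of a test function, and conclude by a separation argument.

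I then derive the consequences for the mode of a unimodal effect distribution. If the effects lie in a known range $[a,b]$ with $\kappa(b-a)\le1$, the mode lies in an explicit interval. This interval is the identified set under an explicit condition, and it never exceeds the identified set by more than a segment of length $\kappa(b-a)^2$. The mode treatment effect can fall outside it. Without a range restriction, I obtain inner and outer bounds but not the exact set. They show, for example, that data which look like a constant effect with normal errors do not reveal the sign of the most likely effect when the average effect is smaller in size than $2.5\sigma$.

The paper belongs to the literature on the distribution of treatment effects, which includes Heckman, Smith, and Clements (1997), Fan and Park (2010), and Zhang and Richardson (2024). Firpo and Ridder (2019) show that the Makarov bounds are not uniformly sharp. Kim (2014) derives pointwise sharp bounds under support restrictions by transport duality, and Russell (2021) expresses sharp bounds on functionals as optimization problems. The closest results on exact attainability come from risk aggregation. Wang and Wang (2016) characterize when variables with monotone densities can have a constant sum. For two standard uniform marginals, Mao, Wang, and Wang (2019) prove that distributions with the right mean and support are attainable if they are unimodal, or if their density is large enough around the mean. Theorem 1 is a result of the second kind for arbitrary marginals of bounded variation. It allows varying quantile effects and has the optimal constant. The idea behind my transport estimate, which is to integrate a monotone function of the gradients of the dual potentials against the gradients of the marginals, comes from the five gradients inequality of De Philippis, M\'esz\'aros, Santambrogio, and Velichkov (2016); see also Di Marino, Murro, and Radici (2024). I apply it to an arbitrary Lipschitz cost and retain the curvature term.

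\textbf{Plan of the paper.} Section 2 defines the identified sets. Section 3 states the main theorem. Section 4 derives the bounds on the mode, and Section 5 estimates them. Section 6 concludes. The proofs are in the Appendix.

\section{Notation and Framework}

The data are independent copies of $(Y,D,X)$, where $D\in\{0,1\}$ is the treatment, $X\in\R^d$ collects the covariates, and $Y=DY_1+(1-D)Y_0$. The individual effect is $T\equiv Y_1-Y_0$. The first assumption is that of Rosenbaum and Rubin (1983).

\medskip\noindent
\textbf{Assumption 1 (Strong ignorability)}
\begin{itemize}
\item $(Y_0,Y_1)\perp D\mid X$.
\item $0<P(D=1\mid X)<1$.
\end{itemize}
It identifies the conditional distribution of each $Y_j$ given $X=x$. Write $Q_j(u\mid x)$ for its quantile function. The total variation of a density $f$ is
\[
V(f)\equiv\sup_{h>0}\frac1h\int|f(y+h)-f(y)|\,dy .
\]
It equals $\int|f'|$ if $f$ is absolutely continuous, and twice the height of the peak if $f$ is unimodal.

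\medskip\noindent
\textbf{Assumption 2 (Bounded variation)}
\begin{itemize}
\item $E|Y_0|<\infty$ and $E|Y_1|<\infty$.
\item Each $Y_j$ has a conditional density $f_j(\cdot\mid X)$, and
\[
\kappa\equiv\tfrac18E\big[V(f_0(\cdot\mid X))+V(f_1(\cdot\mid X))\big]<\infty.\tag{2.1}
\]
\end{itemize}
No smoothness in $x$ is required. If both conditional distributions are normal with variance $\sigma^2$, then $\kappa=1/(2\sqrt{2\pi}\sigma)$.

A distribution $\lambda$ on $\R$ is \emph{compatible} if it is the distribution of $Y_1-Y_0$ under some distribution of $(X,Y_0,Y_1)$ with the identified marginals for $(X,Y_0)$ and $(X,Y_1)$. Let $\D$ be the set of compatible distributions. Each of them can have generated the data, since $D$ can be drawn from the propensity score independently of the outcomes given $X$. Thus $\D$ is the identified set for the distribution of $T$.

Let $U$ be uniform on $[0,1]$ and independent of $X$, and define
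\[
\tau\equiv Q_1(U\mid X)-Q_0(U\mid X),\qquad \tau^-\equiv Q_1(U\mid X)-Q_0(1-U\mid X).
\]
Denote their distributions by $\lambda^*$ and $\lambda^-$. Both are compatible, and $\lambda^*$ is the distribution of conditional quantile treatment effects. Every compatible distribution has mean $\ate\equiv E[Y_1-Y_0]$.

For a distribution $\lambda$ with finite mean, let $H_\lambda(t)\equiv\int(t-s)_+\lambda(ds)$, and put $H^*\equiv H_{\lambda^*}$. Write $\lambda\succeq\nu$ if $\lambda$ is a mean-preserving spread of $\nu$, that is, if $\int g\,d\lambda\ge\int g\,d\nu$ for all convex $g$. Equivalently, the means agree and $H_\lambda\ge H_\nu$. The classical restriction (Cambanis, Simons, and Stout, 1976) is
\[
\lambda^-\succeq\lambda\succeq\lambda^*\quad\text{for all }\lambda\in\D.\tag{2.2}
\]
Indeed, $E[(t-T)_+\mid X]=\int P(Y_1\le y,\,Y_0>y-t\mid X)\,dy$. The integrand is smallest when ranks are preserved and largest when they are reversed.

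A distribution is \emph{unimodal at $m$} if its distribution function is convex on $(-\infty,m)$ and concave on $(m,\infty)$. By Khintchine's theorem (Dharmadhikari and Joag-Dev, 1988), this holds if and only if it is the distribution of
\[
m+U(Z-m)\tag{2.3}
\]
for some $Z$ independent of $U$. If the effects are assumed to be unimodal and to lie in a closed interval $I$, the identified set for their mode is
\[
\M(I)\equiv\{m:\text{ some }\lambda\in\D\text{ with }\lambda(I)=1\text{ is unimodal at }m\}.
\]
The mode treatment effect of Chang (2020) is $\Delta^*\equiv\theta_1^*-\theta_0^*$, where $\theta_j^*$ is the mode of $Y_j$.

Finally, $\ell_\lambda$ denotes the density of the absolutely continuous part of $\lambda$, so a lower bound on $\ell_\lambda$ does not exclude atoms. I write $\Un[a,b]$ for the uniform distribution on $[a,b]$, which is a point mass when $a=b$.

\section{The Distribution of Individual Effects}

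This section shows when the second inequality in (2.2) is the only restriction that the data impose.

\medskip\noindent
\textbf{Theorem 1 (Compatibility)} \textit{Let Assumptions 1 and 2 hold, and let $a<b$ be finite.}
\begin{enumerate}
\item[(i)] \textit{Let $\lambda$ be concentrated on $[a,b]$, with $\ell_\lambda\ge\kappa$ almost everywhere on $[a,b]$. Then}
\[
\lambda\in\D\quad\Longleftrightarrow\quad\lambda\succeq\lambda^*.
\]
\item[(ii)] \textit{More generally, let $\nu\in\D$, and let $\lambda\succeq\nu$ coincide with $\nu$ outside $[a,b]$. Then some $\lambda'\in\D$ coincides with $\lambda$ outside $[a,b]$ and satisfies}
\[
\sup_A|\lambda'(A)-\lambda(A)|\le\int_a^b(\kappa-\ell_\lambda(t))_+\,dt .
\]
\textit{In particular, $\lambda\in\D$ if $\ell_\lambda\ge\kappa$ almost everywhere on $[a,b]$.}
\end{enumerate}

Part (i) needs no slack in the inequality $H_\lambda\ge H^*$. This matters because sharp bounds are attained where that inequality binds. Part (ii) allows unbounded effects, and it also covers distributions that violate the density bound. Every mean-preserving spread of $\lambda^*$ on $[a,b]$ is within total variation distance $\kappa(b-a)$ of a compatible distribution on $[a,b]$. Hence, for effects in $[a,b]$, bounds on $P(T\in A)$ computed from $\lambda\succeq\lambda^*$ alone are within $\kappa(b-a)$ of the sharp bounds, for every Borel set $A$.

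The constant in (2.1) comes from the following estimate.

\medskip\noindent
\textbf{Lemma 1 (Density bound)} \textit{Let $f_0$ and $f_1$ be densities of finite total variation, and let $c:\R\to\R$ be bounded and Lipschitz. Suppose that the distribution of $(Y_0,Y_1)$ maximizes $E[c(Y_1-Y_0)]$ among all couplings of $f_0$ and $f_1$. Let $J$ be an open interval on which $c$ is twice continuously differentiable with $c''>0$. Then, on $J$, the distribution of $Y_1-Y_0$ is absolutely continuous with density at most $(V(f_0)+V(f_1))/8$.}

\medskip
The next result shows that Theorem 1 is false with any smaller factor, however short the interval.

\medskip\noindent
\textbf{Theorem 2 (Optimality of the constant)} \textit{Suppose that there are no covariates and that both outcomes are uniform on $[0,1]$, so that $\kappa=1/2$ and $\lambda^*$ is the point mass at zero. Let $r=1/(2k+1)$ for an integer $k\ge0$, and let $0\le\gamma\le\kappa$. Let $\lambda$ have density $\gamma$ on $[-r,r]$, with its remaining mass divided equally between $-r$ and $r$. Then $\lambda\succeq\lambda^*$, and $\lambda\in\D$ if and only if $\gamma=\kappa$.}

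\section{The Mode of Individual Effects}

Suppose first that the effects lie in a known range $[a,b]$. Replacing $(Y_0,Y_1)$ by $(Y_0,Y_1-a)/(b-a)$ turns the range into $[0,1]$ and multiplies $\kappa$ by $b-a$. Replacing $(Y_0,Y_1)$ by $(-Y_0,1-Y_1)$ then turns $T$ into $1-T$ and leaves $\kappa$ unchanged. So it is enough to treat the range $[0,1]$ with $\ate\le1/2$. By (2.2), the data refute this range unless $\lambda^*$ is concentrated on it.

For $m\in[0,1]$ and $t\in(0,1)$, let
\[
\Gamma_m(t)\equiv\begin{cases}t^2/m,&t\le m,\\ 1-(1-t)^2/(1-m),&t>m,\end{cases}
\]
which is the distribution function of the triangular distribution with peak $m$. Define
\[
\Out\equiv\big\{m\in[0,2\ate]:\ 2H^*(t)\le t^2+(1-2\ate)\Gamma_m(t)\text{ for all }t\in(0,1)\big\}.\tag{4.1}
\]

\medskip\noindent
\textbf{Theorem 3 (Bounded effects)} \textit{Let Assumptions 1 and 2 hold, with $\lambda^*([0,1])=1$, $\ate\le1/2$, and $\kappa\le1$. Write $\M=\M([0,1])$.}
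\begin{enumerate}
\item[(i)] \textit{$\M\subset\Out$, and $\Out$ is either empty or an interval $[0,\bar m]$.}
\item[(ii)] \textit{Every $m\in\Out$ with $2\ate-m\ge\kappa(1-m)$ belongs to $\M$. In particular, $\Out\setminus\M\subset(2\ate-\kappa,2\ate]$.}
\item[(iii)] \textit{If $2\ate-\bar m\ge\kappa(1-\bar m)$, or if $\bar m=2\ate$, then}
\[
\M=[0,\bar m].
\]
\textit{If in addition $\ate<1/2$, each $m\in(0,\bar m)$ is the only mode of some compatible unimodal distribution on $[0,1]$.}
\item[(iv)] \textit{For every value of $\kappa\in(0,1]$, there is a distribution of the data satisfying the hypotheses for which $\Out$ is nonempty and $\M\subset[0,\bar m-\kappa/40]$.}
\end{enumerate}

Part (iv) shows that an exceptional segment of length proportional to $\kappa$ cannot be avoided in part (ii). An empty $\Out$ refutes the joint hypothesis of unimodality and the given range.

As an example, let $X$ take two values with equal probability. Let $Y_0$ be $N(0,\sigma^2)$ in both groups, and let $Y_1$ be $N(0.1,\sigma^2)$ in one group and $N(0.5,\sigma^2)$ in the other, with $\sigma\ge0.44$. The mean, median, and mode treatment effects all equal $0.3$. Here $2H^*(t)=(t-0.1)_++(t-0.5)_+$. The inequality in (4.1) binds at $t=0.2$ and gives $\bar m=4/15$. The first condition of part (iii) reads $\kappa\le5/11$, and it holds. So, if the effects are unimodal and lie in $[0,1]$, the identified set for the most likely effect is exactly $[0,4/15]$. It excludes $\Delta^*$.

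I now drop the upper limit on the effects, which leaves the monotone treatment response assumption of Manski (1997), and then drop both limits.

\medskip\noindent
\textbf{Theorem 4 (Nonnegative and unrestricted effects)} \textit{Let Assumptions 1 and 2 hold.}
\begin{enumerate}
\item[(i)] \textit{Suppose that $\lambda^*([0,\infty))=1$ and $\ate>0$, and let $m_+\equiv\inf_{t>0}t^2/(2H^*(t))$. Then}
\[
\M([0,\infty))\subset[0,m_+]\subset[0,2\ate].
\]
\textit{The three sets are equal if $\Un[0,2\ate]\succeq\lambda^*$ and $2\ate\kappa\le1$. If $\lambda^*$ has bounded support and $0<m<m_+$, then $m\in\M([0,\infty))$ whenever $\kappa$ is below a positive number that depends only on $\lambda^*$ and $m$.}
\item[(ii)] \textit{Every $m\in\M(\R)$ satisfies $|m-\ate|\le2E|\tau^--\ate|$. Conversely, for $r>0$, the set $\M(\R)$ contains $[\ate-r,\ate+r]$ under either of the following conditions:}
\begin{enumerate}
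\item[(a)] \textit{$\Un[\ate-r,\ate+r]\succeq\lambda^*$ and $2r\kappa\le1$;}
\item[(b)] \textit{$\lambda^*$ is symmetric and unimodal, and $P(|\tau-\ate|\le r)\ge2r\kappa$.}
\end{enumerate}
\textit{If (a) holds with $2r\kappa<1$, each interior point of this interval is the only mode of some compatible unimodal distribution on $[\ate-r,\infty)$.}
\item[(iii)] \textit{If there are no covariates and each $Y_j$ is unimodal at $\theta_j^*$, then $\Delta^*\in\M(\R)$.}
\end{enumerate}

The condition $\Un[\ate-r,\ate+r]\succeq\lambda^*$ holds whenever $|\tau-\ate|\le r/2$. In that case the distribution with equal masses at $\ate\pm r/2$ lies between the two in the order $\succeq$.

Suppose, for instance, that both conditional distributions are normal with variance $\sigma^2$ and that their means differ by the constant $\ate$. Part (ii) gives
\[
[\ate-2.50\sigma,\ \ate+2.50\sigma]\subset\M(\R)\subset[\ate-3.20\sigma,\ \ate+3.20\sigma].
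\]
If the effects are also assumed nonnegative and $0<\ate\le2.5\sigma$, part (i) shows that the identified set is exactly $[0,2\ate]$. Part (iii) gives $\Delta^*$ a limited interpretation at the individual level. Two unimodal marginals alone never exclude it as the most likely effect, although further information can.

\section{The Estimation}

The set (4.1) depends on the data only through the quantile treatment effects, so no density has to be estimated. Let $\hat Q_j(u\mid x)$ be any estimators of the conditional quantile functions, and let $0<c<1/2$. Define
\[
\hat H(t)=\frac1N\sum_{i=1}^N\int_0^1\big(t-\hat Q_1(u\mid X_i)+\hat Q_0(u\mid X_i)\big)_+\,du,\qquad\hat\delta=2\hat H(1)-1,
\]
\[
\hat g(m)=\min\Big\{1-\hat\delta-m,\ \min_{c\le t\le1-c}\big[t^2+\hat\delta\,\Gamma_m(t)-2\hat H(t)\big]\Big\}.
\]
The estimator of $\bar m$ is $\hat m\equiv\sup\{m\in[0,1]:\hat g(m)\ge0\}$, with $\hat m=0$ if this set is empty. The first-step error is
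\[
e_N\equiv\frac1N\sum_{i=1}^N\sum_{j=0}^1\int_0^1|\hat Q_j(u\mid X_i)-Q_j(u\mid X_i)|\,du .
\]

\medskip\noindent
\textbf{Theorem 5 (Rate of convergence)} \textit{Let Assumptions 1 and 2 hold, with $\lambda^*([c,1-c])=1$, $\ate<1/2$, and $\Out=[0,\bar m]$ nonempty. Then}
\[
|\hat m-\bar m|\le\frac{4(e_N+R_N)}{(1-2\ate)c^2},
\]
\textit{where $R_N\ge0$ and $E[R_N]\le1/(2\sqrt N)$. Suppose also that $X$ takes finitely many values, that both outcomes have a finite moment of some order above two, and that the $\hat Q_j$ are the sample quantile functions within cells. Then $\hat m-\bar m=O_p(N^{-1/2})$.}

\medskip
In the last case the bound on the most likely individual effect is estimated at the regular rate, although the available estimators of $\Delta^*$ are slower. With continuous covariates, the theorem transfers the first-step rate to $\hat m$.

\section{Conclusion}

For effect distributions with density at least $\kappa$ on an interval that carries them, the data impose one restriction: the distribution must be a mean-preserving spread of the conditional quantile treatment effects. The constant in this threshold is optimal. The result gives the exact identified set for the most likely individual effect under the conditions of Theorem 3(iii) and Theorem 4(i). I have not determined the set inside the exceptional segment of Theorem 3, nor its exact endpoints for unrestricted effects.

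\section*{References}
\begingroup
\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Cambanis, S., Simons, G., \& Stout, W. (1976). Inequalities for $Ek(X,Y)$ when the marginals are fixed. \textit{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, 36, 285--294.

Chang, N.-C. (2020). The mode treatment effect. arXiv:2007.11606.

De Philippis, G., M\'esz\'aros, A. R., Santambrogio, F., \& Velichkov, B. (2016). BV estimates in optimal transportation and applications. \textit{Archive for Rational Mechanics and Analysis}, 219, 829--860.

Dharmadhikari, S., \& Joag-Dev, K. (1988). \textit{Unimodality, convexity, and applications}. Academic Press.

Di Marino, S., Murro, S., \& Radici, E. (2024). The five gradients inequality on differentiable manifolds. \textit{Journal de Math\'ematiques Pures et Appliqu\'ees}, 187.

Fan, Y., \& Park, S. S. (2010). Sharp bounds on the distribution of treatment effects and their statistical inference. \textit{Econometric Theory}, 26(3), 931--951.

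Firpo, S., \& Ridder, G. (2019). Partial identification of the treatment effect distribution and its functionals. \textit{Journal of Econometrics}, 213(1), 210--234.

Heckman, J., Smith, J., \& Clements, N. (1997). Making the most out of programme evaluations and social experiments: Accounting for heterogeneity in programme impacts. \textit{Review of Economic Studies}, 64(4), 487--535.

Kim, J. H. (2014). Identifying the distribution of treatment effects under support restrictions. arXiv:1410.5885.

Makarov, G. D. (1981). Estimates for the distribution function of a sum of two random variables when the marginal distributions are fixed. \textit{Theory of Probability and Its Applications}, 26(4), 803--806.

Manski, C. F. (1997). Monotone treatment response. \textit{Econometrica}, 65(6), 1311--1334.

Mao, T., Wang, B., \& Wang, R. (2019). Sums of standard uniform random variables. \textit{Journal of Applied Probability}, 56(3), 918--936.

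Rosenbaum, P. R., \& Rubin, D. B. (1983). The central role of the propensity score in observational studies for causal effects. \textit{Biometrika}, 70(1), 41--55.

Russell, T. M. (2021). Sharp bounds on functionals of the joint distribution in the analysis of treatment effects. \textit{Journal of Business \& Economic Statistics}, 39(2), 532--546.

Villani, C. (2009). \textit{Optimal transport: Old and new}. Springer.

Wang, B., \& Wang, R. (2016). Joint mixability. \textit{Mathematics of Operations Research}, 41(3), 808--826.

Zhang, Z., \& Richardson, T. S. (2024). Bounds on the distribution of a sum of two random variables: Revisiting a problem of Kolmogorov with application to individual treatment effects. arXiv:2405.08806.
\par
\endgroup

\section{Appendix}

The proofs use two standard facts about maximizing $E[c(Y_1-Y_0)]$ over the couplings of two distributions on $\R$, for a bounded Lipschitz function $c$.

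\begin{itemize}
\item \textit{Duality} (Villani, 2009, Theorem 5.10). There are real-valued functions $\alpha$ and $\beta$ such that
\[
\alpha(y)+\beta(z)\ge c(y-z)\quad\text{for all }y,z,\tag{A.1}
\]
with equality at $(z,y)=(Y_0,Y_1)$ almost surely under every optimal coupling. They can be chosen so that $\alpha(y)=\sup_z\{c(y-z)-\beta(z)\}$ and $\beta(z)=\sup_y\{c(y-z)-\alpha(y)\}$. In particular, they are Lipschitz.
\item \textit{Measurable selection} (Villani, 2009, Corollary 5.22). If the two distributions depend measurably on a parameter, an optimal coupling can be chosen to depend measurably on it.
\end{itemize}

\medskip\noindent
\textit{Proof of Lemma 1:} Take $\alpha$ and $\beta$ as in (A.1). For $h>0$, define
\[
A_h(y)=\frac{\alpha(y+h)-\alpha(y)}{h},\qquad B_h(z)=\frac{\beta(z)-\beta(z+h)}{h}.
\]

\textit{Step 1.} Let $(z,y)$ be a point of equality in (A.1), and let $t=y-z$. Apply (A.1) at $(z+h,y+h)$ and at $(z-h,y-h)$, where the value of $c$ is unchanged. This gives
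\[
A_h(y)-B_h(z)\ge0,\qquad B_h(z-h)-A_h(y-h)\ge0.\tag{A.2}
\]
Next apply (A.1) at $(z-h,y+h)$ and at $(z+h,y-h)$, and add the two inequalities. This gives
\[
[A_h(y)-B_h(z)]+[B_h(z-h)-A_h(y-h)]\ge\frac{c(t+2h)-2c(t)+c(t-2h)}{h}.\tag{A.3}
\]

\textit{Step 2.} Let $\chi:\R\to[0,1]$ be nondecreasing and continuously differentiable, and put
\[
S_h=\frac1h\Big\{\chi(A_h(Y_1))-\chi(B_h(Y_0))+\chi(B_h(Y_0-h))-\chi(A_h(Y_1-h))\Big\}.
\]
By (A.2), $S_h\ge0$ almost surely. Its expectation involves only the marginals:
\[
E[S_h]=\int\chi(A_h(y))\frac{f_1(y)-f_1(y+h)}{h}\,dy+\int\chi(B_h(z))\frac{f_0(z+h)-f_0(z)}{h}\,dz .
\]
Each difference quotient integrates to zero, so its positive part has half of its $L^1$ norm. Since $0\le\chi\le1$,
\[
E[S_h]\le\tfrac12\big(V(f_0)+V(f_1)\big).\tag{A.4}
\]

\textit{Step 3.} Lipschitz functions are differentiable almost everywhere, and the marginals are absolutely continuous. Hence, almost surely, $(z,y)=(Y_0,Y_1)$ is a point of equality at which $\alpha'(y)$ and $\beta'(z)$ exist. Suppose that $t=y-z\in J$ at such a point. The first-order conditions for (A.1) give $\alpha'(y)=c'(t)=-\beta'(z)$. So all four difference quotients in (A.2) tend to $c'(t)$ as $h\downarrow0$.

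Apply the mean value theorem to the two differences of $\chi$ in $S_h$. Both increments in (A.2) are nonnegative, and by (A.3) their sum is at least $4hc''(t)+o(h)$. Therefore
\[
\liminf_{h\downarrow0}S_h\ge4\chi'(c'(T))\,c''(T)\quad\text{almost surely on }\{T\in J\}.
\]
Fatou's lemma and (A.4) yield
\[
E\big[\chi'(c'(T))\,c''(T)\,1\{T\in J\}\big]\le\tfrac18\big(V(f_0)+V(f_1)\big).\tag{A.5}
\]

\textit{Step 4.} Let $g\ge0$ be continuous, with compact support in $J$ and $\int g=1$. The map $c'$ is an increasing $C^1$ diffeomorphism of $J$ onto its image. So we may define $\chi(c'(t))=\int_{-\infty}^tg$ for $t\in J$, and extend $\chi$ by $0$ on the left and by $1$ on the right. This $\chi$ meets the requirements of Step 2, and $\chi'(c'(t))c''(t)=g(t)$ on $J$. Thus (A.5) reads $E[g(T)]\le(V(f_0)+V(f_1))/8$. Since $g$ is arbitrary, the lemma follows.

\bigskip\noindent
\textit{Proof of Theorem 1:} Steps 1--3 prove part (ii), and Step 4 deduces part (i). Let $\eta=\int_a^b(\kappa-\ell_\lambda)_+$. For a function $\phi$, let $\operatorname{osc}\phi=\sup_{[a,b]}\phi-\inf_{[a,b]}\phi$. The main point is that every bounded Lipschitz $\phi$ satisfies
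\[
\sup_{\mu\in\D}\int\phi\,d\mu\ \ge\ \int\phi\,d\lambda-\eta\operatorname{osc}\phi.\tag{A.6}
\]

\textit{Step 1.} Let $\bar\phi$ equal the least concave majorant of $\phi|_{[a,b]}$ on $[a,b]$, and equal $\phi$ elsewhere. Put $\psi=\bar\phi-\phi$, so that $0\le\psi\le\operatorname{osc}\phi$. The majorant agrees with $\phi$ at $a$ and $b$. The set $\{\psi>0\}$ is therefore a countable union of disjoint open intervals $(p_k,q_k)\subset(a,b)$. On each of them, $\bar\phi$ is the chord of $\phi$ between the endpoints. In particular, $\bar\phi$ is bounded and Lipschitz.

The signed measure $\lambda-\nu$ is concentrated on $[a,b]$, and $\bar\phi|_{[a,b]}$ extends to a concave Lipschitz function on $\R$. Since $\lambda\succeq\nu$,
\[
\int\bar\phi\,d\nu\ge\int\bar\phi\,d\lambda.\tag{A.7}
\]

\textit{Step 2.} Let $w(t)=(t-p_k)(q_k-t)$ on $(p_k,q_k)$, and let $w=0$ outside these intervals. Then $w$ is Lipschitz and $0\le w\le(b-a)^2$. For $\varepsilon>0$, put $c=\bar\phi-\varepsilon w$. This function is bounded and Lipschitz, and $c''=2\varepsilon$ on each $(p_k,q_k)$.

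Choose, measurably in $x$, a coupling of $f_0(\cdot\mid x)$ and $f_1(\cdot\mid x)$ that maximizes the expectation of $c(Y_1-Y_0)$. Let $\mu\in\D$ be the resulting unconditional distribution of $T$. Since $\nu$ also arises from conditional couplings, $\int c\,d\mu\ge\int c\,d\nu$. Together with (A.7), this gives
\[
\int\bar\phi\,d\mu\ge\int\bar\phi\,d\lambda-\varepsilon(b-a)^2.\tag{A.8}
\]
Apply Lemma 1 conditionally on $X$ and take expectations. On each $(p_k,q_k)$, the measure $\mu$ is at most $\kappa$ times Lebesgue measure. Since $\psi$ vanishes elsewhere,
\[
\int\psi\,d\mu\le\kappa\int_a^b\psi(t)\,dt\le\int\psi\,d\lambda+\eta\operatorname{osc}\phi.\tag{A.9}
\]
Subtracting (A.9) from (A.8) and letting $\varepsilon\downarrow0$ proves (A.6).

\textit{Step 3.} Give the finite signed measures on $\R$ the weakest topology in which integration of each bounded Lipschitz function is continuous. This topology is Hausdorff and locally convex, and these integrals are its only continuous linear functionals.

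The distributions of $(X,Y_0,Y_1)$ with the given marginals for $(X,Y_0)$ and $(X,Y_1)$ form a convex, tight, weakly closed set. Its image $\D$ is therefore convex and compact. The set
\[
\mathcal{B}=\{\lambda+\eta(\rho-\rho'):\ \rho,\rho'\text{ are probability measures on }[a,b]\}
\]
is also convex and compact. The minimum of $\int\phi\,d\mu$ over $\mu\in\mathcal B$ is the right side of (A.6). If $\D$ and $\mathcal B$ were disjoint, the Hahn--Banach theorem would separate them strictly and give a bounded Lipschitz $\phi$ that violates (A.6). So there is $\lambda'\in\D\cap\mathcal B$, and it has the properties stated in part (ii).

\textit{Step 4.} Necessity in part (i) is (2.2). Conversely, let $\lambda\succeq\lambda^*$ with $\lambda([a,b])=1$. Integrating the convex function $t\mapsto\operatorname{dist}(t,[a,b])$ shows that $\lambda^*([a,b])=1$. Part (ii), with $\nu=\lambda^*$ and $\eta=0$, gives $\lambda\in\D$.

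\bigskip\noindent
\textit{Proof of Theorem 2:} The distribution $\lambda$ has mean zero, so $\lambda\succeq\lambda^*$. Theorem 1(i) then covers the case $\gamma=\kappa$.

Conversely, suppose that $T$ has distribution $\lambda$ under some coupling. Let $w$ have period $2r$, with $w(y)=r/2-|y-r/2|$ on $[-r/2,3r/2]$. It has Lipschitz constant one and satisfies $w(y\pm r)=-w(y)$. The interval $[0,1]$ consists of $k$ full periods and one interval of length $r$, so
\[
E[w(Y_0)]=E[w(Y_1)]=\int_0^rw(y)\,dy=r^2/4 .
\]
Since $|T|\le r$, taking $\pm$ to be the sign of $T$ gives
\[
w(Y_1)+w(Y_0)=w(Y_1)-w(Y_0\pm r)\le r-|T|.
\]
The expectation of the right side is $\gamma r^2$. Hence $r^2/2\le\gamma r^2$, that is, $\gamma\ge1/2=\kappa$.

\bigskip\noindent
\textit{Proof of Theorem 3:} Write $\delta=1-2\ate\ge0$.

\textit{Step 1.} For $m\in[0,2\ate]$, define
\[
\lambda_m=(m+\delta)\,\Un[0,m]+(2\ate-m)\,\Un[m,1].
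\]
This distribution is unimodal at $m$ and has mean $\ate$. Its density is $1+\delta/m$ on $(0,m)$ and
\[
1-\frac{\delta}{1-m}=\frac{2\ate-m}{1-m}
\]
on $(m,1)$. When $m=0$, it also has an atom of mass $\delta$ at zero. Integrating twice gives
\[
2H_{\lambda_m}(t)=t^2+\delta\,\Gamma_m(t),\qquad0<t<1.\tag{A.10}
\]
Outside $(0,1)$ we have $H_{\lambda_m}=H^*$. Hence $m\in\Out$ if and only if $\lambda_m\succeq\lambda^*$.

For fixed $t$, the function $m\mapsto\Gamma_m(t)$ is continuous. Its derivative is $-t^2/m^2$ for $m>t$ and $-(1-t)^2/(1-m)^2$ for $m<t$. Therefore
\[
\Gamma_m(t)-\Gamma_{m'}(t)\ge(m'-m)\min(t,1-t)^2,\qquad0\le m\le m'\le1.\tag{A.11}
\]
It follows that $\Out$ is empty or a closed interval $[0,\bar m]$.

\textit{Step 2.} Let $\lambda\in\D$ be concentrated on $[0,1]$ and unimodal at $m$. In (2.3), both $m$ and $Z$ then lie in $[0,1]$, and $E[Z]=2\ate-m$. Thus $m\le2\ate$. For convex $g$, the function $z\mapsto E[g(m+U(z-m))]$ is convex. Its expectation can only increase when $Z$ is replaced by a variable in $\{0,1\}$ with the same mean, and this replacement turns $\lambda$ into $\lambda_m$. So $\lambda_m\succeq\lambda\succeq\lambda^*$, and $m\in\Out$. This proves part (i).

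\textit{Step 3.} Let $m\in\Out$ and $2\ate-m\ge\kappa(1-m)$. Since $\kappa\le1$, the density of $\lambda_m$ is at least $\kappa$ on $[0,1]$. Theorem 1(i) gives $\lambda_m\in\D$, so $m\in\M$. The inequality holds whenever $m\le2\ate-\kappa$, which proves part (ii).

The function $2\ate-m-\kappa(1-m)$ is nonincreasing in $m$. If it is nonnegative at $\bar m$, then $\M=[0,\bar m]$. Suppose instead that $\bar m=2\ate$, so that $\Un[0,2\ate]\succeq\lambda^*$. If $\ate=0$, this uniform distribution is $\lambda^*$. Otherwise its density is $1/(2\ate)\ge\kappa$, and Theorem 1(i) applies on $[0,2\ate]$. In both cases it is compatible, and it is unimodal at every point of $[0,\bar m]$. This proves the first claim of part (iii).

\textit{Step 4.} Suppose that
\[
\delta>0,\qquad0<m<\bar m,\qquad2\ate-m>\kappa(1-m).\tag{A.12}
\]
I show that $m$ is the only mode of a compatible unimodal distribution on $[0,1]$. On $[0,1]$, let
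\[
v(t)=-|t-m|+c_11\{t<m\}+c_21\{t>m\},
\]
with $c_1$ and $c_2$ chosen so that $\int_0^1v(t)\,dt=\int_0^1tv(t)\,dt=0$. This is possible because $(0,m)$ and $(m,1)$ have different midpoints. Put $\lambda(dt)=\lambda_m(dt)+\varepsilon v(t)\,dt$.

For small $\varepsilon>0$, $\lambda$ is a distribution with mean $\ate$ and density above $\kappa$ on $[0,1]$. This density is strictly increasing on $(0,m)$ and strictly decreasing on $(m,1)$, so $m$ is the only mode. Moreover,
\[
H_\lambda(t)-H_{\lambda_m}(t)=\varepsilon\int_0^t(t-s)v(s)\,ds=\varepsilon\int_t^1(s-t)v(s)\,ds,
\]
which is at most $\varepsilon\|v\|_\infty\min(t,1-t)^2/2$ in absolute value. By (A.10) and (A.11),
\[
H_{\lambda_m}(t)-H^*(t)\ge H_{\lambda_m}(t)-H_{\lambda_{\bar m}}(t)\ge\tfrac12\delta(\bar m-m)\min(t,1-t)^2 .
\]
So $\lambda\succeq\lambda^*$ for small $\varepsilon$, and Theorem 1(i) gives $\lambda\in\D$.

In the first case of part (iii), (A.12) holds for every $m\in(0,\bar m)$, because $1-\delta/(1-m)$ is strictly decreasing. In the second case, fix $m\in(0,2\ate)$. Since $2\ate\kappa<1$, we can choose $b\in(2\ate,1)$ so close to $2\ate$ that $(2\ate-m)/(b-m)>\kappa b$. Divide both outcomes by $b$. The uniform distribution on $[0,2\ate/b]$ is a mean-preserving spread of the rescaled $\lambda^*$. Hence the rescaled problem has upper endpoint $2\ate/b$ and satisfies (A.12) at $m/b$. This completes part (iii).

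\textit{Step 5.} For part (iv), fix $\kappa\in(0,1]$ and a small $\varepsilon>0$, and let $s=\varepsilon/\kappa$. Let $X$ be binary. In a group of probability $\varepsilon$, let $Y_0$ be $\Un[0,s]$ and let the distribution of $Y_1$ be its shift by $3/4$. In the other group, let $Y_0$ be $\Un[0,(1-\varepsilon)/\kappa]$ and let the distribution of $Y_1$ be its shift by $1/4$. Each group contributes $\kappa/2$ to (2.1), and $2\ate=1/2+\varepsilon$.

Fix $m\in(0,1/2)$. Outside $[1/4,3/4]$, we have $H^*(t)=(t-\ate)_+\le H_{\lambda_m}(t)$. On $[1/4,3/4]$, the difference $H_{\lambda_m}-H^*$ converges uniformly, as $\varepsilon\to0$, to a continuous positive function. Hence $m\in\Out$ for small $\varepsilon$, and $\bar m\to1/2$.

Now let $m\in\M$, with $T$ and $Z$ as in (2.3). The first group puts mass $\varepsilon$ on $[3/4-s,3/4+s]$, and $m\le2\ate<3/4-s$ for small $\varepsilon$. By unimodality, the density of $T$ is at least $\varepsilon/(2s)=\kappa/2$ on $(m,3/4-s)$. Therefore
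\[
2\ate-m=E[Z]\ge E[(Z-m)_+]=2E[(T-m)_+]\ge\frac\kappa2\Big(\frac34-s-2\ate\Big)^2 .
\]
The right side tends to $\kappa/32$, and $2\ate-\bar m\to0$. So $\M\subset[0,\bar m-\kappa/40]$ for small $\varepsilon$.

\bigskip\noindent
\textit{Proof of Theorem 4:}

\textit{Step 1.} Let $\lambda\in\D$ be concentrated on $[0,\infty)$ and unimodal at $m$. Then $m\ge0$ and $Z\ge0$ in (2.3), so $m+U(Z-m)\ge m(1-U)$. If $m>0$, this gives
\[
H^*(t)\le H_\lambda(t)\le t^2/(2m)\quad\text{for all }t>0,
\]
and hence $m\le m_+$. Since $H^*(2\ate)\ge\ate$, we also have $m_+\le2\ate$. If $\Un[0,2\ate]\succeq\lambda^*$ and $2\ate\kappa\le1$, this uniform distribution is compatible by Theorem 1(i). It is unimodal at every point of $[0,2\ate]$, so the three sets are equal.

Next let $0<m<m_+$, and let $\lambda^*$ be concentrated on $[0,B]$ with $B\ge m$. For $b>\max(B,2\ate)$, put
\[
p=1-(2\ate-m)/b\in(0,1),\qquad\lambda=p\,\Un[0,m]+(1-p)\,\Un[m,b].
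\]
This distribution has mean $\ate$ and is unimodal at $m$. Take $b$ so large that $p\ge m/m_+$ and $(1-p)B\le m/2-m^2/(2m_+)$. For $0\le t\le m$,
\[
H_\lambda(t)=\frac{pt^2}{2m}\ge\frac{t^2}{2m_+}\ge H^*(t).
\]
For $m\le t\le B$, since $H^*$ has Lipschitz constant one,
\[
H_\lambda(t)\ge p\Big(t-\frac m2\Big)\ge t-\frac m2-(1-p)B\ge\frac{m^2}{2m_+}+t-m\ge H^*(t).
\]
For all other $t$, $H^*(t)=(t-\ate)_+\le H_\lambda(t)$. So $\lambda\succeq\lambda^*$. By Theorem 1(i), $\lambda\in\D$ whenever $\kappa\le\min\{p/m,(1-p)/(b-m)\}$. This proves part (i).

\textit{Step 2.} Let $T$ have a compatible distribution that is unimodal at $m$. In (2.3), $E[Z]=2\ate-m$. Jensen's inequality and (2.2) give
\[
\tfrac12|m-\ate|=E\big|m-\ate+U(E[Z]-m)\big|\le E|T-\ate|\le E|\tau^--\ate| ,
\]
which is the outer bound in part (ii).

Let $I=[\ate-r,\ate+r]$. Under (a), the uniform distribution on $I$ is compatible by Theorem 1(i), and it is unimodal at each point of $I$. If also $2r\kappa<1$, normalize the range $[\ate-r,\ate-r+1/\kappa]$ to $[0,1]$. The normalized problem has $\kappa=1$, $\ate<1/2$, and $\bar m=2\ate$. Theorem 3(iii) then gives the claim about unique modes.

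Under (b), let $\lambda$ equal $\lambda^*$ outside $I$ and spread the mass $\lambda^*(I)$ uniformly over $I$. The restriction of $\lambda^*$ to $I$ is a mixture of uniform distributions centered at $\ate$ with radius at most $r$. Hence $\lambda\succeq\lambda^*$. The density of $\lambda$ on $I$ is at least $\kappa$, so $\lambda\in\D$ by Theorem 1(ii). This density is also at least the density of $\lambda^*$ outside $I$. So $\lambda$ is unimodal at each point of $I$.

\textit{Step 3.} For part (iii), represent the two marginals as $Y_j=\theta_j^*+U(Z_j-\theta_j^*)$ with the same $U$, independent of $(Z_0,Z_1)$. Then $Y_1-Y_0=\Delta^*+U(Z_1-Z_0-\Delta^*)$, which is unimodal at $\Delta^*$.

\bigskip\noindent
\textit{Proof of Theorem 5:} Let $\delta=1-2\ate=2H^*(1)-1$. Define $g$ as $\hat g$, with $H^*$ and $\delta$ in place of $\hat H$ and $\hat\delta$.

\textit{Step 1.} For $m\le2\ate$ and $t\notin[c,1-c]$, we have $H^*(t)=(t-\ate)_+\le H_{\lambda_m}(t)$. By (A.10), therefore, $\Out=\{m\in[0,1]:g(m)\ge0\}$. The function $g$ is continuous and $\bar m\le2\ate<1$, so $g(\bar m)=0$. By (A.11),
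\[
g(m)-g(m')\ge\delta c^2(m'-m)\quad\text{for }m\le m'.
\]
Let $\omega=\sup_{0\le t\le1}|\hat H(t)-H^*(t)|$ and $\rho=4\omega/(\delta c^2)$. Then $|\hat g-g|\le4\omega$. It follows that $\hat g(m)<0$ for $m>\bar m+\rho$, and that $\hat g(\bar m-\rho)\ge0$ if $\bar m\ge\rho$. Hence $|\hat m-\bar m|\le\rho$.

\textit{Step 2.} Replacing $\hat Q_j$ by $Q_j$ changes $\hat H$ by at most $e_N$. Since $\tau\ge0$, the resulting function is $N^{-1}\sum_i\int_0^tP(\tau\le s\mid X=X_i)\,ds$. Thus $\omega\le e_N+R_N$, where
\[
R_N=\int_0^1\Big|\frac1N\sum_{i=1}^NP(\tau\le s\mid X=X_i)-P(\tau\le s)\Big|\,ds .
\]
The summands are independent and lie in $[0,1]$, so $E[R_N]\le1/(2\sqrt N)$.

\textit{Step 3.} Suppose that $X$ takes finitely many values. Consider a cell of $(D,X)$ with $n\ge1$ observations, outcome distribution function $F$, and empirical distribution function $\hat F$. The $L^1$ distance between the two quantile functions equals $\int|\hat F-F|$. Given $n$, its mean is at most $n^{-1/2}\int\sqrt{F(1-F)}$, and the moment condition makes this integral finite. By Assumption 1, $n/N$ converges in probability to a positive number in every cell. Hence $e_N=O_p(N^{-1/2})$.

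\end{document}
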